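# One RC Filter and One Integrate-and-Fire Encoder Approach the Coefficient Rate for Time-Limited Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shift-invariant (SI) signal with $N$ generators and period $T$ carries $N/T$ coefficients per unit time. Naaman, Kvich and Eldar approach this rate with integrate-and-fire time-encoding machines (IF-TEMs) by using $N$ channels, each with a periodic mixer and an ideal low-pass filter. We prove that, for time-limited generators, one channel and one passive RC filter suffice. Suppose the generators are supported in $[0,WT]$ and satisfy the Riesz condition. Let $\sigma$ be the number of frequencies in the trigonometric polynomials they reproduce. Behind almost every RC filter of order at least $2N(W+11)+2\sigma$, a single IF-TEM gives exact and stable recovery at an open dense set of rates above $N/T$, provided its bias is large enough relative to its input. One fixed filter therefore serves rates arbitrarily close to $N/T$. No rate at or below $N/T$ has this property, some generators require order at least $N-1$, and the conclusion fails for a band-pass generator. The required bias and the stability constant depend on the generators, the filter and the rate, and we do not estimate them.

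**Index Terms:** Time encoding machine, integrate-and-fire, shift-invariant spaces, multiple generators, causal filters, stable sampling.

## I. Introduction

An integrate-and-fire time-encoding machine (IF-TEM) adds a bias to its input, integrates the sum, and reports the instants at which the integral reaches a threshold [1]. The analog circuit needs no sampling clock, and the cost of acquisition is measured by the firing rate. For a shift-invariant (SI) signal with $N$ generators and period $T$, the natural target is the coefficient rate $N/T$ [2].

One approach inverts the firing times directly in the SI space. Gontier and Vetterli [3] proved that this is possible when all intervals are shorter than a threshold governed by the high-frequency content of the generator. That threshold can be far below $T$. Several generators observed by one encoder are treated in [4]. Sharp sampling densities are known for special single generators, such as totally positive functions of Gaussian type [5].

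Naaman, Kvich and Eldar [6] reach the coefficient rate by another route. Each channel multiplies the signal by a periodic waveform, applies an ideal low-pass filter (LPF), and encodes the band-limited result. Within this architecture, linear time-invariant (LTI) filters have a rank-one response, so $N\ge2$ generators need $N$ channels with distinct mixers. The mixers are chosen for the generators and locked to their period, which brings a clock back into the analog path. The ideal LPF is not causal, and the analysis of nonideal components is left open in [6].

We ask whether these components are needed. For time-limited generators they are not. The rank-one obstruction is created by the band-limiting. A causal filter passes all spectral copies of the generators, and the encoder itself folds them. We show that this folding is invertible for almost every RC filter of a fixed order.

There are three results.

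1. For any time-limited Riesz generators, almost every RC filter of an explicit order permits stable recovery at an open dense set of rates above $N/T$ (Theorem 1). The order does not depend on the rate. No smoothness is assumed, and the spectra of the generators may have zeros.
2. At these rates, one ordinary IF-TEM with a sufficiently large bias recovers the signal exactly, with an error bound under timing perturbations (Theorem 2).
3. The rate cannot be lowered, the order must grow with $N$, and the time limitation cannot simply be dropped (Proposition 1).

Section II sets up the problem. Section III states the results and relates them to earlier work, and Section IV concludes. All proofs are in the appendices.

## II. Background and Problem Formulation

*Notation.* We write $\iota=\sqrt{-1}$ and $\hat g(\nu)=\int g(t)e^{-2\pi\iota\nu t}dt$. For $\mu>0$, let $e_\mu(t)=e^{-\mu t}\mathbf 1_{t\ge0}$. Supports are essential supports.

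### A. Integrate-and-Fire Time-Encoding Machine

An IF-TEM has bias $b$, scaling factor $\kappa$ and threshold $\delta$. For an input with $|y|\le c<b$, its firing times $\mathbf t=(t_i)_{i\in\mathbb Z}$ satisfy
$$
\int_{t_i}^{t_{i+1}}y(t)\,dt=\kappa\delta-b(t_{i+1}-t_i),\qquad
\frac{\kappa\delta}{b+c}\le t_{i+1}-t_i\le\frac{\kappa\delta}{b-c}. \tag{1}
$$
We call $\rho=b/(\kappa\delta)$ its rate. The initial state of the integrator is arbitrary.

### B. Shift-Invariant Spaces

We consider signals
$$
x(t)=\sum_{l=1}^N\sum_{n\in\mathbb Z}a_l[n]\,h_l(t-nT) \tag{2}
$$
with bounded coefficients. The generators $h_l\in L^2(\mathbb R)$ are real and supported in $[0,WT]$, where $W$ is a positive integer. They satisfy the Riesz condition, $\|x\|_{L^2}\asymp\|a\|_2$ for $a\in\ell^2$. These assumptions hold throughout, except in Proposition 1(iii).

Let $\mathcal T$ be the space of trigonometric polynomials, with arbitrary real frequencies, that have the form (2) with bounded complex coefficients. A trigonometric polynomial is determined by its restriction to $(0,T)$, where only $NW$ shifts are active. Hence $\dim\mathcal T\le NW$, and the set $\Sigma$ of frequencies occurring in $\mathcal T$ is finite. Put $\sigma=\#\Sigma$. For piecewise polynomial generators, $\sigma\le1$.

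### C. RC Filters

An *RC filter of order $d$* has impulse response
$$
s=\sum_{k=1}^d r_k\,e_{\mu_k},\qquad(\mu,r)\in(0,\infty)^{2d}. \tag{3}
$$
We call the $\mu_k$ poles and the $r_k$ residues. The transfer function is the impedance of $d$ parallel RC cells connected in series. Since $\operatorname{Re}\hat s>0$, it has no zeros at real frequencies. "Almost every filter" refers to Lebesgue measure on $(0,\infty)^{2d}$.

### D. Problem Formulation

The signal passes through one filter $s$, and $y=s*x$ drives one IF-TEM. The decoder knows the generators, the filter, the encoder parameters and the firing times. By (1), it knows
$$
A_{\mathbf t}a=\Bigl(\int_{t_i}^{t_{i+1}}(s*x)(t)\,dt\Bigr)_{i\in\mathbb Z}.
$$
The firing times depend on the signal and may drift arbitrarily far from any fixed grid. We therefore require stability for all sequences with nearly the right spacing.

**Definition 1.** A rate $\rho$ is *admissible* for $s\in L^1$ if there are $\gamma>0$ and $0<\eta\le1/(2\rho)$ with the following property. Whenever $|t_{i+1}-t_i-1/\rho|\le\eta$ for all $i$,
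$$
\|A_{\mathbf t}a\|_2\ge\gamma\|a\|_2\quad(a\in\ell^2),\qquad
\|A_{\mathbf t}a\|_\infty\ge\gamma\|a\|_\infty\quad(a\in\ell^\infty). \tag{4}
$$

The admissible rates form an open set by definition. Both operator norms of $A_{\mathbf t}$ are at most a constant times $\|s\|_{L^1}$. Admissibility therefore also survives every sufficiently small $L^1$ change of the impulse response, provided the decoder uses the actual response.

## III. Time-Based Sampling Without Mixers

### A. Admissible Rates

**Theorem 1.** *Let $h_1,\dots,h_N$ be Riesz generators supported in $[0,WT]$, and let*
$$
d\ge2N(W+11)+2\sigma .
$$
*For almost every RC filter of order $d$, the admissible rates form an open dense subset of $(N/T,\infty)$.*

*More precisely, there is a set $\mathcal E$ that depends only on the generators and $T$ and has finitely many points in each compact subset of $(N/T,\infty)$. For almost every such filter, every rate $\rho>N/T$ with $\rho T\in\mathbb Q$ and $\rho\notin\mathcal E$ is admissible.*

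*Proof.* See Appendix A.

The filter need not be designed for the generators. Component values drawn from any probability density work with probability one. The theorem covers all polynomial splines and measured pulses of finite duration that satisfy the Riesz condition. This includes the scaled B-spline with in-band zeros for which [6] introduces a mixer.

The main difficulty is the fixed order. At the rate $p/(qT)$, the problem concerns $p\times Nq$ matrices depending on a phase and a frequency. Their size grows without bound as the rate approaches $N/T$, while the filter has only $2d$ parameters. The proof first uses causality to bound the dimension of the kernel independently of $p$ and $q$. It then uses the surplus of measurements to remove that kernel with a bounded number of further poles.

### B. Recovery and Stability

**Theorem 2.** *Let $\rho$ be admissible for $s$, with constants $\eta$ and $\gamma$. Let $x$ be as in (2), with $|s*x|\le c$. Encode $s*x$ with an IF-TEM such that*
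$$
\kappa\delta=\frac b\rho,\qquad b\ge c\Bigl(1+\frac{2}{\rho\eta}\Bigr). \tag{5}
$$

*(i) Every interval has length at least $1/(\rho(1+c/b))$, and the firing times determine $a$. If $a\in\ell^2$, let $z_i=\kappa\delta-b(t_{i+1}-t_i)$ and let $G$ be an upper bound for the $\ell^2$ operator norm of $A_{\mathbf t}$. The iteration*
$$
a^{(k+1)}=a^{(k)}+G^{-2}A_{\mathbf t}^*\bigl(z-A_{\mathbf t}a^{(k)}\bigr),\qquad a^{(0)}=0,
$$
*satisfies $\|a^{(k)}-a\|_2\le(1-\gamma^2/G^2)^k\|a\|_2$.*

*(ii) Suppose the recorded times satisfy $|\tilde t_i-t_i|\le\varepsilon\le\eta/4$, and form $\tilde z$ from them in the same way. Then there are bounded sequences $\tilde a$ with $\|A_{\tilde{\mathbf t}}\tilde a-\tilde z\|_\infty\le2(b+c)\varepsilon$, and each of them satisfies*
$$
\|\tilde a-a\|_\infty\le 4(b+c)\varepsilon/\gamma .
$$

*Proof.* See Appendix B.

Together, the theorems show that for almost every filter and every $\epsilon>0$, one encoder with a large enough bias recovers the signal while never firing faster than $N/T+\epsilon$. The guarantee of [6] also needs $b/c\to\infty$ as the rate approaches $N/T$. There, however, the required ratio is explicit.

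### C. Limits of the Architecture

**Proposition 1.**

*(i) No rate $\rho\le N/T$ is admissible for any $s\in L^1$.*

*(ii) Let $N\ge2$, and let the generators be supported in $[0,w]$ with $w<T$. With no filter, or with an RC filter of order $d\le N-2$, no rate below $1/w$ is admissible.*

*(iii) Let $T=N=1$, and let $\hat h$ be the indicator of $3\le|\nu|\le7/2$. The shifts of $h$ are orthonormal, but no rate in $(1,7/6)$ is admissible for any RC filter.*

*Proof.* See Appendix B.

In (ii) we have $W=1$ and $\sigma=0$, so Theorem 1 applies with order $24N$. For pulses shorter than $T/N$, the least order that approaches the coefficient rate therefore lies between $N-1$ and $24N$. Part (iii) shows that mixers retain a role for band-limited generators.

### D. Relation to Earlier Work

Compared with [6], the channels, mixers and ideal filters are replaced by one causal passive filter and one encoder. In exchange, we assume time-limited generators and obtain no explicit constants. Compared with [3], the rate no longer depends on the high-frequency content of the generators, at the price of a filter and a large bias. Exponential kernels were used ahead of time encoders in [7], for pulse streams and related signals.

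The reduction of periodic sampling to the rank of a matrix symbol is standard [8]. So is the principle that tall systems with free entries are generically invertible [9]. Belov and Kulikov [10] obtain Gabor frames at irrational densities for classes of compactly supported windows, including generic ones. That result concerns a single window, and its genericity is in the window. Here the $N$ generators are arbitrary and fixed, and only a bounded number of filter parameters vary.

Several ingredients of the proof adapt known ideas. The ordering of the generators is a minimal-basis reduction in the spirit of Forney [11]. The staircase minors follow the interlacing pattern of Schoenberg and Whitney [12]. Lemma 2 uses Jacobian extensions as in Boardman [13]. The passage to nonuniform times uses Sjöstrand's commutator method [14]; see [15] for related deformation results.

## IV. Conclusion

For time-limited Riesz generators, time encoding near the coefficient rate requires neither mixers, nor several channels, nor ideal filters. Almost every RC filter of an explicit order suffices at an open dense set of rates, when the encoder bias is large enough. The proof gives no lower bound on $\gamma$ or $\eta$, and both may be very small close to $N/T$. Estimating them remains open, as does the question of whether the admissible rates have full measure.

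## References

[1] A. A. Lazar, "Time encoding with an integrate-and-fire neuron with a refractory period," *Neurocomputing*, vol. 58, pp. 53–58, 2004.

[2] Y. C. Eldar, *Sampling Theory: Beyond Bandlimited Systems*. Cambridge University Press, 2015.

[3] D. Gontier and M. Vetterli, "Sampling based on timing: Time encoding machines on shift-invariant subspaces," *Appl. Comput. Harmon. Anal.*, vol. 36, pp. 63–78, 2014.

[4] R. Soundarapandian, A. J. Budkuley, and S. Rini, "On time-encoded sampling for multigenerator shift invariant spaces," in *Proc. ICASSP*, 2024, pp. 9741–9745.

[5] K. Gröchenig, J. L. Romero, and J. Stöckler, "Sampling theorems for shift-invariant spaces, Gabor frames, and totally positive functions," *Invent. Math.*, vol. 211, 2018.

[6] H. Naaman, Y. Kvich, and Y. C. Eldar, "Time-based sampling in shift-invariant spaces," arXiv:2611.38969, 2026.

[7] R. Alexandru and P. L. Dragotti, "Reconstructing classes of non-bandlimited signals from time encoded information," *IEEE Trans. Signal Process.*, vol. 68, pp. 747–763, 2020.

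[8] A. G. García, M. A. Hernández-Medina, and G. Pérez-Villalón, "Generalized sampling in shift-invariant spaces with multiple stable generators," *J. Math. Anal. Appl.*, vol. 337, pp. 69–84, 2008.

[9] K. L. Law, R. M. Fossum, and M. N. Do, "Generic invertibility of multidimensional FIR filter banks and MIMO systems," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[10] Y. Belov and A. Kulikov, "Frames for compactly supported functions with irrational density," arXiv:2512.04594, 2025.

[11] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

[12] I. J. Schoenberg and A. Whitney, "On Pólya frequency functions. III," *Trans. Amer. Math. Soc.*, vol. 74, 1953.

[13] J. M. Boardman, "Singularities of differentiable maps," *Publ. Math. IHÉS*, vol. 33, 1967.

[14] J. Sjöstrand, "Wiener type algebras of pseudodifferential operators," *Séminaire Équations aux Dérivées Partielles*, École Polytechnique, 1994–1995.

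[15] K. Gröchenig, J. Ortega-Cerdà, and J. L. Romero, "Deformation of Gabor systems," *Adv. Math.*, vol. 277, 2015.

[16] J. Harris, *Algebraic Geometry: A First Course*. Springer, 1992.

[17] E. M. Chirka, *Complex Analytic Sets*. Kluwer, 1989.

## Appendix A: Proof of Theorem 1

Rescale time so that $T=1$. Coefficients may be complex. Residues may also be complex until Section A.5, while poles are always positive.

### A.1. Tools

We use three standard facts, the first two from [16] and the third from [17].

- **(F1)** An algebraic cone of dimension $n$ in $\mathbb C^d$ contains a nonzero vector of every subspace of dimension greater than $d-n$. It meets a generic subspace of dimension at most $d-n$ only at the origin.
- **(F2)** Let a matrix depend linearly on $\alpha\in\mathbb C^3$. The condition that it is noninjective for some $\alpha\ne0$ is given by polynomial equations in its coefficients.
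- **(F3)** A decreasing sequence of analytic subsets of a complex manifold is eventually constant on each compact set.

**Lemma 1.** *Let $X$ be a finite disjoint union of locally closed algebraic subsets of complex affine spaces, with $\dim X\le n$. For $\mu>0$, let $f_\mu$ be a regular function on $X$. Suppose that $\mu\mapsto f_\mu(z)$ is real analytic and not identically zero for every $z\in X$. Then there are $\mu_1,\dots,\mu_{n+1}>0$ such that the $f_{\mu_k}$ have no common zero.*

*Proof.* Pick a point in each irreducible component of $X$. For $\mu$ outside a discrete set, $f_\mu$ is nonzero at all these points, so its zero set has dimension at most $n-1$. Repeat the argument on that zero set. ∎

**Lemma 2.** *Let $\Lambda\subset\mathbb R^P$ and $U\subset\mathbb R^2$ be open, with $P\ge3$. Let $F_1,\dots,F_J$ be real functions of $(\lambda,v)\in\Lambda\times U$ that are real analytic in $\lambda$. Assume that they and all their $\lambda$-derivatives are $C^1$ in $(\lambda,v)$. Suppose that, for each $v$, their common zero set in $\Lambda$ contains no nonempty real analytic submanifold of codimension at most two. Then, for almost every $\lambda$, they have no common zero in $U$.*

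*Proof.* Let $\mathcal R$ be the countable ring generated by the $F_k$ and all their $\lambda$-derivatives. Fix a common zero $(\lambda_0,v_0)$, and let $\mathfrak m$ consist of the elements of $\mathcal R$ that vanish there. Choose $f_1,\dots,f_n\in\mathfrak m$ whose $\lambda$-gradients at this point are independent, with $n$ maximal. After reordering coordinates, their Jacobian in $\lambda_1,\dots,\lambda_n$ is nonzero. For $k>n$, define
$$
X_kf=\det\frac{\partial(f_1,\dots,f_n,f)}{\partial(\lambda_1,\dots,\lambda_n,\lambda_k)} .
$$
By maximality, each $X_k$ maps $\mathfrak m$ into itself.

Near $\lambda_0$, the vector fields $X_k$ span the tangent spaces of the manifold $\{\lambda:f_1(\lambda,v_0)=\dots=f_n(\lambda,v_0)=0\}$. Every $F_k(\cdot,v_0)$ thus vanishes to infinite order along this manifold at $\lambda_0$. By analyticity it vanishes on the manifold near $\lambda_0$. The hypothesis forces $n\ge3$.

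Every common zero therefore lies in one of countably many sets on which three elements of $\mathcal R$ vanish with independent gradients. Each such set is a $C^1$ manifold of dimension $P-1$, so its projection to $\Lambda$ has measure zero. ∎

### A.2. Ordered Generators and the Periodic Problem

We first arrange that the restrictions of the generators to $(0,1)$ are linearly independent. Let $h_l$ be supported in $[0,W_l]$, with integers $W_l\le W$. Suppose that a nontrivial real combination $\sum_k\beta_kh_k$ vanishes on $(0,1)$. Among the indices with $\beta_l\ne0$, take one with $W_l$ largest, and replace $h_l$ by $\sum_k\beta_kh_k(\cdot+1)$.

This replacement acts on the coefficients by a finite convolution with a finite inverse. It preserves the Riesz condition, the space $\mathcal T$ and admissibility. It also lowers $\sum_lW_l$, so the process ends.

Call the infimum of the support of a function its *start*. The subspaces of $\operatorname{span}\{h_l\}$ consisting of functions that vanish before a given time are nested. Choose a real basis adapted to this flag, ordered by start, and call it $h_1,\dots,h_N$ again. Put $\psi_{nN+l}=h_l(\cdot-n)$, and let $\tau_j$ be the start of $\psi_j$. Then:

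- The sequence $\tau_j$ is nondecreasing, $\tau_{j+N}=\tau_j+1$, and $\tau_1,\dots,\tau_N\in[0,1)$.
- A nonzero finite sum $\sum_j a_j\psi_j$ starts at $\tau_j$, where $j$ is the least index with $a_j\ne0$.

Now fix a rate $\rho=p/q>N$ in lowest terms. Put $\theta=1/\rho$ and $t_i=u+i\theta$, and let $|\zeta|=1$. Let $E$ be the space of signals with $a_l[n+q]=\zeta a_l[n]$. Such a signal determines its coefficients, as the Riesz bound applied to long truncations shows. Thus $\dim E=Nq$.

Let $F$ be the $p$-dimensional space of sequences with $z_{i+p}=\zeta z_i$. The measurements define a map
$$
A(s)=A(s;u,\zeta):E\to F,
$$
which is linear in $s$.

Let $\mathcal T_\zeta=\mathcal T\cap E$. Let $R\subset F$ be spanned by the sequences $(e^{2\pi\iota\nu\theta i})_i$ with $\nu\in\Sigma$ and $e^{2\pi\iota\nu q}=\zeta$. Then $\dim R\le\sigma$ and $A(s)\mathcal T_\zeta\subset R$. We obtain an induced map
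$$
\bar A(s):\bar E=E/\mathcal T_\zeta\to F/R .
$$
For all but finitely many $\zeta$, we have $\bar A=A$.

### A.3. A Family of Filters with Bounded Kernels

**Lemma 3.** *Fix $p/q>N$, $u$ and $\zeta$, and put $m_0=6N-3$. There are poles $\mu_1,\dots,\mu_{m_0}$ and an injective linear map $\alpha\mapsto r(\alpha)$ from $\mathbb C^3$ to $\mathbb C^{m_0}$ such that $s_\alpha=\sum_kr_k(\alpha)e_{\mu_k}$ satisfies*
$$
\dim\ker A(s_\alpha)\le NW+8N-2\qquad\text{for all }\alpha\ne0 .
$$

*Proof.* For $0<t_i<q$ and $1\le j\le N(q-1)$, put $M_{ij}(s)=\int_0^{t_i}(s*\psi_j)(t)\,dt$. Then $M_{ij}=0$ when $t_i\le\tau_j$, and
$$
M_{ij}(e_\mu)=\int_0^\infty g_\mu(t)\,\psi_j(t_i-t)\,dt,\qquad g_\mu(t)=\frac{1-e^{-\mu t}}{\mu}.
$$
A *staircase minor* of $M$ has rows $i_1<\dots<i_n$ and columns $j_1<\dots<j_n$, where $1\le n\le N$ and $t_{i_k}>\tau_{j_k}$ for all $k$. Its *reach* is $t_{i_n}-\tau_{j_1}>0$. It is *critical* for $s$ if it vanishes while the cofactor of its entry $(i_n,j_1)$ does not. An empty determinant equals one.

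*Step 1: Every vanishing staircase minor contains a critical one.* Take a vanishing staircase subminor of least size $n$. If $t_{i_k}\le\tau_{j_{k+1}}$ for some $k<n$, it is block triangular. It is then a product of two smaller staircase minors, which contradicts minimality. Hence $t_{i_k}>\tau_{j_{k+1}}$ for all $k<n$. Deleting the last row and the first column therefore leaves a smaller staircase minor or an empty one, and this is nonzero.

*Step 2: Choice of the poles.* The cofactor matrix of a critical minor has rank one. Up to a nonzero factor it equals $(w_kv_{k'})$, with $w_n=v_1=1$. Up to the same factor, the derivative of the minor in the direction $e_\mu$ is $\int_0^\infty g_\mu f$, where
$$
f(t)=\sum_{k,k'}w_kv_{k'}\,\psi_{j_{k'}}(t_{i_k}-t). \tag{6}
$$
For any $w,v$ with $w_n=v_1=1$, the function $\sum_{k'}v_{k'}\psi_{j_{k'}}$ starts at $\tau_{j_1}$. The right endpoint of the support of $f$ is therefore exactly the reach.

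Take three staircase minors with distinct reaches. Consider all combinations of three corresponding functions (6) in which one of the three weights equals one. These combinations are parametrized by finitely many affine spaces of dimension at most $3(2N-2)+2=6N-4$. Each combination $f$ is nonzero on $(0,\infty)$, because the three endpoints are distinct and positive.

For such an $f$, the function $\mu\mapsto\int_0^\infty g_\mu f$ is not identically zero. Otherwise the Laplace transform of $f\mathbf 1_{t>0}$ would be constant, and hence zero. Apply Lemma 1 to all triples at once. It gives $m_0$ poles such that no combination is annihilated by every $g_{\mu_k}$.

Regard the minors as homogeneous polynomials in the residues $r\in\mathbb C^{m_0}$. Wherever three minors with distinct reaches are critical, their gradients are now independent. The set of such $r$ is thus a finite union of locally closed cones of codimension three, possibly empty. By (F1), some three-dimensional subspace meets its closure at most at the origin. Parametrize this subspace by $\alpha$. For every $\alpha\ne0$, the critical minors of $s_\alpha$ have at most two distinct reaches.

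*Step 3: Few columns are affected.* Since $p$ and $q$ are coprime, the points $t_i\in(0,q)$ are distinct modulo one. For a given reach $\Delta$ and a given $l\in\{1,\dots,N\}$, the equation $t_i-n-\tau_l=\Delta$ has at most one solution $(i,n)$. Hence, for each $\alpha\ne0$, at most $2N$ columns occur as first columns of critical minors.

*Step 4: The kernel.* Let $x=\sum_ja_j\psi_j\in\ker A(s_\alpha)$. Impose the following linear conditions.

1. $a_l[n]=0$ for all $l$ and $-W\le n\le-1$.
2. $\int_{-\infty}^0e^{\mu_kt}x(t)\,dt=0$ for $k=1,\dots,m_0$.
3. The integral of $s_\alpha*x$ from $0$ to the first positive $t_i$ is zero.
4. $a_j=0$ whenever $j$ is the first column of a critical minor.

There are at most $NW+m_0+1+2N=NW+8N-2$ conditions. It suffices to show that they force $x=0$.

By the first two conditions, $s_\alpha*x=s_\alpha*\sum_{j\ge1}a_j\psi_j$ on $(0,\infty)$. The first condition also gives $a_l[q-1]=0$. Since all measurements vanish, the third condition yields
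$$
\sum_{j=1}^{N(q-1)}M_{ij}(s_\alpha)\,a_j=0\qquad(0<t_i<q). \tag{7}
$$
Suppose $x\ne0$. List the indices in (7) with $a_j\ne0$ as $j_1<j_2<\cdots$, and set $\tau_{j_k}=+\infty$ after the list ends. Let $t_i$ be the first sample strictly after $\tau_{j_1}$. Let $n\ge1$ be least with $t_{i+n-1}\le\tau_{j_{n+1}}$. We have
$$
t_{i+N-1}\le\tau_{j_1}+N\theta<\tau_{j_1}+1\le\min(q,\tau_{j_{N+1}}),
$$
so $n\le N$ and the rows $i,\dots,i+n-1$ belong to $M$.

By minimality of $n$, these rows and the columns $j_1,\dots,j_n$ form a staircase minor. The later columns in the list vanish on these rows, so (7) shows that the minor is zero. By Step 1 it contains a critical minor. The first column of that minor has $a_j\ne0$, contrary to the fourth condition. ∎

Put $D=NW+8N-2+\sigma$. Since $\dim R\le\sigma$, Lemma 3 gives
$$
\dim\ker\bar A(s_\alpha)\le D\qquad(\alpha\ne0). \tag{8}
$$

### A.4. Removing the Kernel

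Call a functional on $F$ *$\ell$-local* if it has the form $w(z)=\sum_{i=0}^{\ell-1}w_iz_i$.

**Lemma 4.** *For every $\ell$ there is $K(\ell)\ge\ell$, depending only on $\ell$ and the generators, with the following property. If $p>2K(\ell)$, $x\in E\setminus\mathcal T_\zeta$, and $w\ne0$ is $\ell$-local, then $\mu\mapsto w(A(e_\mu)x)$ is not identically zero.*

*Proof.* The signal with coefficients $a_l[n]=\beta_le^{2\pi\iota\xi n}$ has frequencies $\xi+k$, $k\in\mathbb Z$. Its Fourier coefficients are $\sum_l\beta_l\hat h_l(\xi+k)$.

Let $B_K\subset\mathbb C\times\mathbb P^{N-1}$ be the set of $(\xi,[\beta])$ for which at most $\ell$ of these numbers with $|k|\le K$ are nonzero. It is defined by the vanishing of all products of $\ell+1$ of them. The $\hat h_l$ are entire, so the $B_K$ form a decreasing sequence of analytic sets. By (F3), the sequence is constant on $[0,1]\times\mathbb P^{N-1}$ from some $K=K(\ell)\ge\ell$ on. For $\xi\in[0,1]$, such a signal is therefore either a trigonometric polynomial or has more than $\ell$ nonzero Fourier coefficients with $|k|\le K$.

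Every $x\in E$ is a sum of $q$ such signals, with $\xi\in[0,1)$ and $e^{2\pi\iota\xi q}=\zeta$. Their sets of frequencies are disjoint. If $x\notin\mathcal T_\zeta$, one of them is not a trigonometric polynomial. Two frequencies $\xi+k$ and $\xi+k'$ agree modulo $\rho$ only if $p$ divides $k-k'$. Since $p>2K$, the Fourier series $x=\sum_\nu x_\nu e^{2\pi\iota\nu t}$ has $\ell+1$ nonzero terms with distinct values of $e^{2\pi\iota\nu\theta}$.

With $Q(z)=\sum_iw_iz^i$, we have
$$
w(A(e_\mu)x)=\sum_\nu\frac{x_\nu e^{2\pi\iota\nu u}}{\mu+2\pi\iota\nu}\;Q(e^{2\pi\iota\nu\theta})\int_0^\theta e^{2\pi\iota\nu t}\,dt .
$$
The coefficients $x_\nu$ are square summable, so this series defines a meromorphic function of $\mu\in\mathbb C$. The integral vanishes only if $e^{2\pi\iota\nu\theta}=1$, and $Q$ has at most $\ell-1$ zeros. At least one of the $\ell+1$ terms therefore produces a pole. The function cannot vanish on all of $(0,\infty)$. ∎

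We may take $K$ nondecreasing. For $\rho>N$, let $\ell(\rho)$ be the least integer $\ell$ with
$$
\ell\,(1-N/\rho)\ge N(W+1)+m_0+\sigma+D+2. \tag{9}
$$

**Lemma 5.** *Let $\rho=p/q>N$ with $p>2K(\ell(\rho))$, and fix $u$ and $\zeta$. Put $m=m_0+2D+3$. There are poles $\mu_1,\dots,\mu_m$ and a matrix $\Gamma\in\mathbb C^{m\times3}$ of rank three such that*
$$
\bar A\Bigl(\sum_{k=1}^m(\Gamma\alpha)_k\,e_{\mu_k}\Bigr)\quad\text{is injective for every }\alpha\ne0. \tag{10}
$$

*Proof.* Write $\ell=\ell(\rho)$ and $n=\dim\bar E$. We may assume $n\ge1$. Take $s_\alpha$ from Lemma 3.

*Step 1: Surplus measurements.* On $[t_0,t_\ell]$, the output $s_\alpha*x$ depends linearly on the $m_0$ filter states at $t_0$ and on at most $N(\ell\theta+W+1)$ coefficients. The $\ell$-local functionals form a space of dimension $\ell$, since $\ell<p$. By (9), at least $D+2$ independent ones annihilate both $R$ and the range of $A(s_\alpha)$.

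Partition $\mathbb P^2$ into finitely many locally closed pieces, according to an affine chart and to which minors of the matrices involved vanish. On each piece, Cramer's rule gives a basis of $\ker\bar A(s_\alpha)$ that is regular in $\alpha$. It also gives $D+2$ independent functionals as above, again regular in $\alpha$. Let $\mathcal W_\alpha$ be their span.

*Step 2: Further poles.* Consider the triples $(\alpha,x,w)$ with $0\ne x\in\ker\bar A(s_\alpha)$ and $0\ne w\in\mathcal W_\alpha$. Normalize each of $x$ and $w$ to have one coordinate equal to one in the bases just chosen. By (8), these triples are parametrized by finitely many locally closed sets of dimension at most
$$
2+(D-1)+(D+1)=2D+2 .
$$
Lemma 4 allows us to apply Lemma 1 to $f_\mu=w(\bar A(e_\mu)x)$. We obtain poles $\mu'_1,\dots,\mu'_{2D+3}$ such that, for each $\alpha$ and each such $x$, no nonzero $w\in\mathcal W_\alpha$ annihilates all the vectors $\bar A(e_{\mu'_k})x$. These vectors therefore span at least $D+2$ dimensions modulo the range of $\bar A(s_\alpha)$.

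*Step 3: Perturbation.* For $C$ in $\mathcal C=\mathbb C^{(2D+3)\times3}$, consider the equation
$$
\bar A\Bigl(s_\alpha+\sum_k(C\alpha)_k\,e_{\mu'_k}\Bigr)x=0 \tag{11}
$$
on $\mathcal C\times\mathbb P^2\times\mathbb P(\bar E)$. Work in affine charts at a solution with $C=0$. The derivative in $x$ has the same range as $\bar A(s_\alpha)$, which has dimension at least $n-D$. By Step 2, the derivative in $C$ adds at least $D+2$ dimensions. The total rank is at least $n+2$. Near this point, the solutions therefore lie in a complex manifold of dimension at most
$$
\dim\mathcal C+2+(n-1)-(n+2)=\dim\mathcal C-1 .
$$
The projective spaces are compact, so finitely many such manifolds contain all solutions with $C$ small. Their projections to $\mathcal C$ have measure zero. Choose a small $C$ for which (11) has no solution, and let $\Gamma\alpha=(r(\alpha),C\alpha)$. ∎

### A.5. Almost Every Filter

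We have $m+2=2NW+22N+2\sigma-2$, so the hypothesis of Theorem 1 gives $d\ge m+2$.

**Lemma 6.** *Let $\rho=p/q>N$ with $p>2K(\ell(\rho))$. For almost every RC filter of order $d$, the map $\bar A(s;u,\zeta)$ is injective for all $u$ and $\zeta$.*

*Proof.* First fix $u$ and $\zeta$, and take $\Gamma$ from Lemma 5. By (F2), the pole tuples in $(0,\infty)^m$ for which (10) fails are the common zeros of real analytic functions. By Lemma 5 they form a proper subset. Hence (10) holds for a dense set of tuples.

Suppose that $\bar A$ is noninjective on a real analytic submanifold of $(0,\infty)^{2d}$ of dimension at least $2d-2$. Shrink the submanifold so that its projection to the poles has constant rank. This rank is at least $d-2\ge m$, and the fibers have dimension at least $d-2$. After a further shrinking, some $m$ of the pole coordinates define a submersion. The submanifold therefore contains a point $(\mu,r)$ at which these $m$ poles satisfy (10).

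For this $\mu$, let $Z\subset\mathbb C^d$ be the algebraic cone of residues for which $\bar A$ is noninjective. It contains the fiber through $(\mu,r)$, a submanifold of $\mathbb R^d$ of dimension at least $d-2$. The projection of this fiber to suitable $d-2$ coordinates contains an open subset of $\mathbb R^{d-2}$, which is Zariski dense in $\mathbb C^{d-2}$. Hence $\dim_{\mathbb C}Z\ge d-2$.

By (F1), $Z$ contains a nonzero vector of every three-dimensional subspace. Apply this to the range of $\Gamma$, with the other residues set to zero. The result contradicts (10), so no such submanifold exists.

Now let $u$ and $\zeta$ vary. The entries of $A$ are sums
$$
\sum_{n\in\mathbb Z}\zeta^n\int_{u+i\theta}^{u+(i+1)\theta}(s*\psi_j)(t-nq)\,dt .
$$
The functions $s*\psi_j$ and their derivatives in $(\mu,r)$ are continuous and decay exponentially, locally uniformly in the parameters. The entries thus have the regularity required in Lemma 2, with $\lambda=(\mu,r)$ and $v=(u,\arg\zeta)$.

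Apply Lemma 2 to the real and imaginary parts of the minors of $\bar A$ of size $\dim\bar E$. We do this once on the open set of $\zeta$ where $\bar A=A$. We then do it once for each of the finitely many remaining $\zeta$, with a dummy second variable. ∎

Let $\mathcal E$ consist of the rationals $\rho=p/q>N$ for which $p\le2K(\ell(\rho))$, or for which two elements of $\Sigma\cup\{0\}$ agree modulo $\rho$. On a compact subset of $(N,\infty)$, the first condition bounds $p$. The second holds for only finitely many $\rho>N$. So $\mathcal E$ is as stated in the theorem.

Discard the countably many null sets given by Lemma 6. Fix a remaining filter $s$ and a rational $\rho>N$ outside $\mathcal E$. Any $x\in\ker A(s;u,\zeta)$ is then a trigonometric polynomial, and its measurements are
$$
\sum_{\nu\in\Sigma}x_\nu\,\hat s(\nu)\,e^{2\pi\iota\nu u}\Bigl(\int_0^\theta e^{2\pi\iota\nu t}\,dt\Bigr)e^{2\pi\iota\nu\theta i}.
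$$
The exponential sequences in this sum are distinct, the integrals are nonzero, and $\hat s(\nu)\ne0$. Hence $x=0$.

Thus $A(s;u,\zeta)$ is injective on the compact set $0\le u\le\theta$, $|\zeta|=1$. Its least singular value there is at least some $\gamma_0>0$. For a uniform sequence $\mathbf t$ of step $\theta$, the operator $A_{\mathbf t}$ is block Toeplitz with this symbol. Parseval's identity gives
$$
\|A_{\mathbf t}a\|_2\ge\gamma_0\|a\|_2\qquad\text{for every uniform }\mathbf t\text{ of step }\theta. \tag{12}
$$

### A.6. Nonuniform Firing Times

Let $|t_{i+1}-t_i-\theta|\le\eta\le\theta/2$. The functions $s*h_l$ are bounded and decay exponentially. The entry of $A_{\mathbf t}$ in row $i$ and column $(l,n)$ is therefore at most $Ce^{-\mu_*|t_i-n|}$ in modulus, where $\mu_*=\min_k\mu_k$. Here and below, $C$ is independent of $\mathbf t$, $\eta$ and the integer $L\ge1$.

Suppose that $a$ is supported within distance $L$ of an integer $v$. Compare $\mathbf t$ with the uniform sequence through the firing time nearest to $v$. In any fixed window around $v$, the two sequences differ by $O(\eta)$. Outside a large window, the rows are negligible by exponential decay. By (12), there is $\eta(L)>0$, independent of $v$ and $\mathbf t$, such that
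$$
\|A_{\mathbf t}a\|_2\ge\tfrac12\gamma_0\|a\|_2\qquad\text{for such }a\text{, whenever }\eta\le\eta(L). \tag{13}
$$

Let $\chi_v(t)=\max(0,1-|t-v|/L)$. It acts on coefficients through its values at $n$, and on measurements through its values at $t_i$. Put $J_v=A_{\mathbf t}\chi_v-\chi_vA_{\mathbf t}$. For arbitrary bounded $a$, (13) gives
$$
\tfrac12\gamma_0\|\chi_va\|_2\le\|\chi_vA_{\mathbf t}a\|_2+\|J_va\|_2. \tag{14}
$$
The entries of $J_v$ are those of $A_{\mathbf t}$ multiplied by $\chi_v(n)-\chi_v(t_i)$. Moreover,
$$
\sum_{v\in\mathbb Z}|\chi_v(n)-\chi_v(t_i)|^2\le\frac{C|n-t_i|^2}{L},\qquad\sum_{v\in\mathbb Z}\chi_v(t)^2\asymp L .
$$
Minkowski's inequality and Schur's test give $\sum_v\|J_va\|_2^2\le CL^{-1}\|a\|_2^2$. Squaring (14) and summing over $v$, we get
$$
\gamma_0\|a\|_2\le C\|A_{\mathbf t}a\|_2+CL^{-1}\|a\|_2 .
$$

For the second norm, the absolute row sums of $J_v$ are at most $C/L$, and they decay exponentially once $|t_i-v|>L$. Hence $\|J_va\|_2\le CL^{-1/2}\|a\|_\infty$. Since $\|\chi_va\|_2\ge|a_l[v]|$, (14) also gives
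$$
\gamma_0\|a\|_\infty\le CL^{1/2}\|A_{\mathbf t}a\|_\infty+CL^{-1/2}\|a\|_\infty .
$$

Choose $L$ large, and then $\eta\le\min(\eta(L),\theta/2)$. Both bounds in (4) follow, so $\rho$ is admissible. The rationals above $N$ outside $\mathcal E$ are dense in $(N,\infty)$. The admissible set is open, and it lies in $(N,\infty)$ by Proposition 1(i). This proves Theorem 1. ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* By (1) and (5), every interval has length at least $1/(\rho(1+c/b))$, and
$$
\Bigl|t_{i+1}-t_i-\frac1\rho\Bigr|\le\frac{c}{\rho(b-c)}\le\frac\eta2 .
$$
Thus (4) applies, and $a$ is the only bounded solution of $A_{\mathbf t}a=z$. On $\ell^2$, the spectrum of $I-G^{-2}A_{\mathbf t}^*A_{\mathbf t}$ lies in $[0,1-\gamma^2/G^2]$. This proves (i).

In (ii), the recorded intervals are within $\eta$ of $1/\rho$, so (4) applies to $\tilde{\mathbf t}$. With $y=s*x$, we have
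$$
(A_{\tilde{\mathbf t}}a-\tilde z)_i=\int_{\tilde t_i}^{\tilde t_{i+1}}(y+b)\,dt-\int_{t_i}^{t_{i+1}}(y+b)\,dt ,
$$
which is at most $2(b+c)\varepsilon$ in modulus. So $a$ itself is a feasible choice of $\tilde a$. Every feasible choice satisfies $\|A_{\tilde{\mathbf t}}(\tilde a-a)\|_\infty\le4(b+c)\varepsilon$, and (4) gives the bound. ∎

*Proof of Proposition 1.* (i) Take $T=1$. If some $\rho\le N$ were admissible, openness would give an admissible rational rate $p/q<N$. On a uniform grid at this rate, the measurements map the $Nq$-dimensional space of $q$-periodic coefficients into the $p$-dimensional space of $p$-periodic sequences. This map has a kernel, which contradicts (4).

(ii) Choose a nonzero $x=\sum_l\beta_lh_l$ with $\int x=0$ and $\int e^{\mu_kt}x(t)\,dt=0$ for $k=1,\dots,d$. This is possible because there are at most $N-1$ conditions. Then $s*x$ is supported in $[0,w]$ and has integral zero. If $1/\rho>w$, all its integrals over the intervals of the grid $\rho^{-1}\mathbb Z$ vanish. Without a filter, the single condition $\int x=0$ suffices.

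(iii) The support of $\hat h$ tiles the line under integer translations. The shifts of $h$ are therefore an orthonormal basis of the functions with spectrum in that support. For $1<\rho<7/6$, the frequency $3\rho$ lies in $(3,7/2)$. Let
$$
Y(t)=\varphi(t)\sin(6\pi\rho t),
$$
where $\varphi\ne0$ is a real Schwartz function with spectrum in a sufficiently small neighborhood of zero. Since $\hat s$ has no zeros, $Y'=s*x$ for a nonzero $x$ of the form (2) with $a\in\ell^2$. The function $Y$ vanishes on $\rho^{-1}\mathbb Z$, so all measurements of $x$ on this grid are zero. ∎
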